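# The Exact Critical Learning Rate of Staleness-Aware Semi-Decentralized Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous semi-decentralized federated edge learning (SD-FEEL), an edge server keeps averaging with its neighbors while its clients train on an older copy of its model. Sun *et al.* discount each exchange by a non-increasing function $\psi$ of the iteration gap, and report experimental gains that their analysis does not explain. We show that $\psi$ determines the largest safe learning rate. For convex $L$-smooth losses and one local step, the critical rate over all networks and schedules is exactly $4/(L(2+S))$, where $S=\sum_{\delta\ge1}\psi(\delta)/\psi(0)$. A universally safe rate therefore exists if and only if $\psi$ is summable. The harmonic function used by Sun *et al.* is a borderline case: with $\theta$ local steps and gaps at most $B$, its critical rate is $(4+o(1))/(L\theta\ln B)$. We also prove a convergence bound for heterogeneous data and devices. For summable $\psi$, its optimization term and its learning-rate condition involve neither the delays nor the spectral gap.

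## I. Introduction

Federated edge learning trains a model on data that stay on the devices. Since one edge server reaches few devices, SD-FEEL [1] lets several servers manage their own clusters and exchange models over a graph. In its asynchronous version, each cluster follows its own deadline. When a cluster finishes, its server adds the clients' update to its current model and then mixes with its neighbors.

The mixing weights of [1] decay with the number of iterations since the neighbor last finished, according to a function $\psi$. In the experiments of [1], this rule clearly outperforms constant weights. In the analysis, however, $\psi$ enters only through the speed of consensus, which gives no reason to shrink the weights. This leaves a natural question: *what does $\psi$ buy, and how fast must it decay?*

The answer is stability. Mixing moves a server away from the point where its clients started, so their update may push it in the wrong direction. Mixing also dissipates disagreement, but many small exchanges can move a model far while dissipating little. The function $\psi$ caps the ratio of squared movement to dissipation. We compute this cap and show that it is sharp.

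### A. Related Works

Staleness functions were used with a single server in [2]. For gossip, Wang *et al.* [3] derive discounting rules from an estimation model of stale averages. Neither work determines a critical learning rate.

Asynchronous decentralized stochastic gradient descent (SGD) with stale additive updates was analyzed by Lian *et al.* [4]. The closest general guarantees that we know are due to Even *et al.* [5]. For smooth convex losses with identically distributed (IID) data, their optimization term after $T$ iterations on $D$ nodes is proportional to $(D/\bar\rho+\sqrt{D\delta_{\max}})/T$. Here $\bar\rho$ is the spectral gap per iteration and $\delta_{\max}$ is the largest delay. They remove $\delta_{\max}$ for Lipschitz losses or randomly sampled schedules, but $\bar\rho$ remains. The condition stated in [1], which is for non-convex losses, forces $\eta L\le1/\delta_{\max}$.

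Delay-free guarantees are known with a single server [6], [7]. They are also known for the methods of Wu *et al.* [8], where a node's model changes only when that node updates. The effect studied here does not arise in those methods. Table I summarizes the comparison.

**Table I. Learning-rate conditions for gossip with stale additive updates**

| Work | Free of delays | Free of spectral gap | Matching lower bound |
|---|---|---|---|
| Lian *et al.* [4] | No | No | No |
| Sun *et al.* [1] | No | No | No |
| Even *et al.* [5] | Under extra assumptions | No | No |
| This paper | Yes, for summable $\psi$ | Yes | Yes |

Several of our tools have precedents. Stability is measured by non-expansiveness, as in [9]. Adding a delay penalty to a squared distance is standard in asynchronous optimization [10]. Our comparison with a run whose gradients are frozen at the optimum follows the ideas of [11], [12]. The divergent example imitates the regenerator of a Stirling engine.

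### B. Main Contributions

- We prove that training is non-expansive, on every graph and schedule, under a condition in which asynchrony enters only through the partial sums of $\psi$ (Theorem 1).
- We show that its constant is exact for one local step and every $\psi$ (Corollary 1). If $\psi$ tends to zero, any larger rate can cause exponential divergence on a tree with only two distinct fixed deadlines (Theorem 2).
- We separate constant weights from harmonic weights exponentially in the iteration gap that they tolerate (Theorem 3 and Remark 1).
- We prove a convergence bound that holds for every rate strictly below the limit in Theorem 1 (Theorem 4). For summable $\psi$, it replaces the factor $D/\bar\rho+\sqrt{D\delta_{\max}}$ by $O(D)$.

All results concern convex batch losses.

### C. Organizations

Section II describes the system. Section III determines the critical learning rate, Section IV treats convergence, and Section V concludes. The unstable examples are constructed in the Appendix.

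### D. Notations

Norms are Euclidean for vectors and spectral for matrices. The all-ones vector is $\mathbf 1$, and $\preceq$ is the semidefinite order on symmetric matrices. In the sums below, a zero denominator occurs only with a zero numerator, and such a term is read as $0$.

## II. System Model

### A. Asynchronous SD-FEEL System

There are $D$ servers on an undirected graph, and $\mathcal N_d$ is the set of neighbors of server $d$. Its clients $i\in\mathcal C_d$ have data shares $\hat m_i$ summing to one. Client $i$ performs $\theta_i$ local steps per update. Put
$$\bar\theta_d=\sum_{i\in\mathcal C_d}\hat m_i\theta_i,\qquad \underline\theta_d=\min_{i\in\mathcal C_d}\theta_i,\qquad \theta_{\max}=\max_i\theta_i .$$

A *schedule* $d_1,d_2,\dots$ lists the server that is active in each iteration. It has *fixed deadlines* if each server $d$ is active periodically in wall-clock time, with period $T_d$ and first activation in $(0,T_d]$.

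The *iteration gap* $\delta_t^{(j)}$ equals $0$ if $t=0$ or $j=d_t$, and equals $\delta_{t-1}^{(j)}+1$ otherwise.

The function $\psi\ge0$ is non-increasing. Scaling it does not change the algorithm, so we take $\psi(0)=1$ and define
$$S(n)=\sum_{\delta=1}^n\psi(\delta),\qquad S=S(\infty).$$

### B. Training Algorithm

Server $j$ holds a model $\boldsymbol y_t^{(j)}$, and its clients hold its last broadcast $\boldsymbol s_t^{(j)}$. Initially all of these equal $\boldsymbol w_0$. Iteration $t$, with $d=d_t$, has three stages [1].

*1) Local Model Update:* Client $i\in\mathcal C_d$ starts from $\boldsymbol w_{t,0}^{(i)}=\boldsymbol s_{t-1}^{(d)}$ and computes
$$\boldsymbol w_{t,l+1}^{(i)}=\boldsymbol w_{t,l}^{(i)}-\eta\boldsymbol g_{t,l}^{(i)},\qquad 0\le l<\theta_i, \tag{1}$$
where $\boldsymbol g_{t,l}^{(i)}=\nabla f(\xi_{t,l}^{(i)};\boldsymbol w_{t,l}^{(i)})$ is the gradient on a batch $\xi_{t,l}^{(i)}$.

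*2) Intra-cluster Model Aggregation:* For a quantity indexed by clients and local steps, write
$$\mathsf A_t[z]=\sum_{i\in\mathcal C_d}\frac{\hat m_i}{\theta_i}\sum_{l<\theta_i}z_{t,l}^{(i)},$$
which is a convex combination. The server forms
$$\hat{\boldsymbol y}=\boldsymbol y_{t-1}^{(d)}-\boldsymbol u_t,\qquad \boldsymbol u_t=\eta\bar\theta_d\,\mathsf A_t[\boldsymbol g]. \tag{2}$$

*3) Inter-cluster Model Aggregation:* Let $\Psi_t=1+\sum_{j\in\mathcal N_d}\psi(\delta_t^{(j)})$. For $j\in\mathcal N_d$, set
$$\boldsymbol x_t^{(j)}=\frac{\psi(\delta_t^{(j)})}{\Psi_t}\big(\hat{\boldsymbol y}-\boldsymbol y_{t-1}^{(j)}\big),\qquad \boldsymbol y_t^{(j)}=\boldsymbol y_{t-1}^{(j)}+\boldsymbol x_t^{(j)},\qquad \boldsymbol y_t^{(d)}=\hat{\boldsymbol y}-\sum_{j\in\mathcal N_d}\boldsymbol x_t^{(j)}. \tag{3}$$
The server then broadcasts $\boldsymbol s_t^{(d)}=\boldsymbol y_t^{(d)}$. All other variables are unchanged.

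Stage 3 applies a symmetric doubly stochastic matrix $\mathbf P_t$. This is the staleness-aware matrix of [1], with each weight indexed by the neighbor's gap, as in the worked example there.

## III. Theoretical Analysis

### A. Stability Analysis

**Assumption 1.** Every batch loss $f(\xi;\cdot)$ is convex and $L$-smooth.

We use it through co-coercivity [13, Thm. 2.1.5]: if $\boldsymbol\gamma=\nabla f(\xi;\boldsymbol w)-\nabla f(\xi;\boldsymbol w')$, then
$$\|\boldsymbol\gamma\|^2\le L\langle\boldsymbol\gamma,\boldsymbol w-\boldsymbol w'\rangle. \tag{4}$$

We first measure the dissipation in one mixing stage.

**Lemma 1.** *We have $0\preceq\mathbf P_t\preceq\mathbf I$. For every $\boldsymbol c$, stage 3 decreases $\sum_j\|\boldsymbol y^{(j)}-\boldsymbol c\|^2$ by at least $2Q_t$, where*
$$Q_t=\sum_{j\in\mathcal N_d}\frac{\|\boldsymbol x_t^{(j)}\|^2}{\psi(\delta_t^{(j)})}.$$

*Proof.* It suffices to treat scalar models and $c=0$. Let $\mathbf y$ list the models before mixing, and put $\mathbf K=\mathbf I-\mathbf P_t$. By (3),
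$$\mathbf y^{\mathrm T}\mathbf K\mathbf y=\Psi_tQ_t,\qquad \|\mathbf K\mathbf y\|^2=\sum_j(x_t^{(j)})^2+\Big(\sum_jx_t^{(j)}\Big)^2.$$
The first term on the right is at most $\min\{1,\Psi_t-1\}Q_t$. The second is at most $(\Psi_t-1)Q_t$ by the Cauchy–Schwarz inequality.

Hence $\mathbf K^2\preceq\mathbf K$, which proves the first claim. The decrease equals $2\mathbf y^{\mathrm T}\mathbf K\mathbf y-\|\mathbf K\mathbf y\|^2\ge2\Psi_tQ_t-2(\Psi_t-1)Q_t=2Q_t$. ∎

This dissipation pays for the distance between a server and its last broadcast. Define the potential
$$V_t(\boldsymbol c)=\sum_j\|\boldsymbol y_t^{(j)}-\boldsymbol c\|^2+\sum_j\frac{2\|\boldsymbol y_t^{(j)}-\boldsymbol s_t^{(j)}\|^2}{S(\delta_t^{(j)})}.$$
With $S_t=S(\delta_{t-1}^{(d_t)})$, also define
$$\Lambda=\sup_t\Big(1+\bar\theta_{d_t}-\underline\theta_{d_t}+\tfrac12\bar\theta_{d_t}S_t\Big).$$
If all $\theta_i=\theta$ and all gaps are at most $B$, then $\Lambda\le1+\theta S(B)/2$.

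**Lemma 2.** *Let (1)–(3) be driven by arbitrary vectors $\boldsymbol g_{t,l}^{(i)}$. For every $\boldsymbol c$, with $d=d_t$,*
$$V_t(\boldsymbol c)-V_{t-1}(\boldsymbol c)\le-2\langle\boldsymbol u_t,\boldsymbol s_{t-1}^{(d)}-\boldsymbol c\rangle+\big(1+\tfrac12S_t\big)\|\boldsymbol u_t\|^2. \tag{5}$$
*Consequently, if $\Lambda<\infty$,*
$$V_t(\boldsymbol c)-V_{t-1}(\boldsymbol c)\le-\eta\bar\theta_d\,\mathsf A_t\big[2\langle\boldsymbol g,\boldsymbol w-\boldsymbol c\rangle-\eta\Lambda\|\boldsymbol g\|^2\big]. \tag{6}$$

*Proof.* Write $\boldsymbol v^{(j)}=\boldsymbol y_{t-1}^{(j)}-\boldsymbol s_{t-1}^{(j)}$ and $\boldsymbol s=\boldsymbol s_{t-1}^{(d)}$. Stage 2 changes the first sum in $V$ by
$$-2\langle\boldsymbol u_t,\boldsymbol s-\boldsymbol c\rangle+\|\boldsymbol u_t\|^2-2\langle\boldsymbol u_t,\boldsymbol v^{(d)}\rangle.$$
The last term is at most $\frac12S_t\|\boldsymbol u_t\|^2+2\|\boldsymbol v^{(d)}\|^2/S_t$. The broadcast removes exactly $2\|\boldsymbol v^{(d)}\|^2/S_t$ from the second sum.

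For $j\ne d$, let $\delta=\delta_t^{(j)}$, and put $\boldsymbol x_t^{(j)}=0$ if $j\notin\mathcal N_d$. Since $S(\delta)=S(\delta-1)+\psi(\delta)$, the Cauchy–Schwarz inequality gives
$$\frac{\|\boldsymbol v^{(j)}+\boldsymbol x_t^{(j)}\|^2}{S(\delta)}\le\frac{\|\boldsymbol v^{(j)}\|^2}{S(\delta-1)}+\frac{\|\boldsymbol x_t^{(j)}\|^2}{\psi(\delta)}.$$
The other terms of the second sum thus grow by at most $2Q_t$ in total, which Lemma 1 cancels. This proves (5).

Now let $\bar{\boldsymbol g}_i=\theta_i^{-1}\sum_l\boldsymbol g_{t,l}^{(i)}$. Substituting $\boldsymbol s=\boldsymbol w_{t,l}^{(i)}+\eta\sum_{k<l}\boldsymbol g_{t,k}^{(i)}$ gives
$$2\langle\bar{\boldsymbol g}_i,\boldsymbol s-\boldsymbol c\rangle=\frac1{\theta_i}\sum_l\Big(2\langle\boldsymbol g_{t,l}^{(i)},\boldsymbol w_{t,l}^{(i)}-\boldsymbol c\rangle-\eta\|\boldsymbol g_{t,l}^{(i)}\|^2\Big)+\eta\theta_i\|\bar{\boldsymbol g}_i\|^2.$$
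Insert this into (5), together with $\|\boldsymbol u_t\|^2\le\eta^2\bar\theta_d^2\sum_i\hat m_i\|\bar{\boldsymbol g}_i\|^2$. The coefficient of $\eta^2\bar\theta_d\hat m_i\|\bar{\boldsymbol g}_i\|^2$ is
$$(1+S_t/2)\bar\theta_d-\theta_i\le\Lambda-1.$$
Since $\Lambda\ge1$ and $\sum_i\hat m_i\|\bar{\boldsymbol g}_i\|^2\le\mathsf A_t[\|\boldsymbol g\|^2]$, we obtain (6). ∎

**Theorem 1.** *Let Assumption 1 hold and $\eta L\Lambda\le2$. Two runs with the same schedule and batches, started from $\boldsymbol w_0$ and $\boldsymbol w_0'$, satisfy*
$$\frac1D\sum_j\|\boldsymbol y_t^{(j)}-\boldsymbol y_t'^{(j)}\|^2\le\|\boldsymbol w_0-\boldsymbol w_0'\|^2\qquad\text{for all }t.$$

*Proof.* The difference of the runs obeys (1)–(3), driven by the gradient differences. Apply (6) to it with $\boldsymbol c=0$. By (4), its potential never increases from the initial value $D\|\boldsymbol w_0-\boldsymbol w_0'\|^2$. ∎

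### B. Tightness Analysis

The lower bounds need only the following *scalar instance*. Each cluster has one client, which takes $\theta$ exact gradient steps. The client of server $0$ has loss $\mu w^2/2$ with $0<\mu\le L$, and all other losses vanish. The update of server $0$ is then
$$u_t=a\,s_{t-1}^{(0)},\qquad a=1-(1-\eta\mu)^\theta. \tag{7}$$
We call $a$ the *gain*. All losses are minimized at $0$, and the run started at $0$ stays there.

**Theorem 2.** *Let $n,W\ge1$ be integers such that*
$$\varepsilon:=\sqrt{3n\,(S(n)+8)\,\psi(W)}<1.$$
*There are a tree of diameter three and a fixed-deadline schedule, with at most two distinct periods and gaps at most $2(n+2W+2)$, with the following property. For all but finitely many gains*
$$a>\frac{4}{(2+S(n))(1-\varepsilon)},$$
*the scalar instance diverges exponentially from every $w_0\ne0$.*

The next result covers the functions $\psi$ that do not tend to zero, including constant weights.

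**Theorem 3.** *Suppose that $\psi_\infty:=\inf\psi>0$, and let $n\ge12$. There is a tree with $6n$ servers on which the scalar instance with $a=24/n$ and $w_0=1$ reaches arbitrarily large models under suitable schedules. Under one schedule, some model exceeds $2^n$ in modulus within $O(n^{15})$ iterations. The implied constant depends only on $\psi_\infty$.*

Both theorems are proved in the Appendix.

### C. Discussions

Fix $\psi$, $L$, a common number $\theta$ of local steps, and $B\le\infty$. Call $\eta$ *stable* if every system satisfying Assumption 1 has a finite constant $C$ such that
$$\|\boldsymbol y_t^{(j)}-\boldsymbol y_t'^{(j)}\|\le C\|\boldsymbol w_0-\boldsymbol w_0'\|$$
for all $t,j$, all initial models, all shared batches, and all schedules with gaps at most $B$. The *critical learning rate* $\eta_{\rm c}(\theta,B)$ is the supremum of the stable rates $\eta\ge0$.

**Corollary 1. (Critical learning rate)**

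*(a) For every non-increasing $\psi$,*
$$\eta_{\rm c}(1,\infty)=\frac{4}{L(2+S)}.$$

*(b) For every $\theta$, we have $\eta_{\rm c}(\theta,\infty)>0$ if and only if $S<\infty$. If $2<S<\infty$, then*
$$\frac4{2+\theta S}\le L\,\eta_{\rm c}(\theta,\infty)\le1-\Big(\frac{S-2}{S+2}\Big)^{1/\theta}.$$

*(c) For $\psi(\delta)=1/(1+\delta)$, the normalized choice of [1],*
$$\eta_{\rm c}(\theta,B)=\frac{4+o(1)}{L\theta\ln B}\qquad\text{as }B\to\infty,\text{ uniformly in }\theta.$$

*Proof.* Theorem 1 gives $L\eta_{\rm c}(\theta,B)\ge4/(2+\theta S(B))$, which yields all the lower bounds.

Suppose that $\psi\to0$. In Theorem 2, let $W\to\infty$ and then $n\to\infty$. Every open interval of gains above $4/(2+S)$ then contains an unstable gain. If instead $\inf\psi>0$, then $S=\infty$, and Theorem 3 gives arbitrarily small unstable gains. Since $\mu\in(0,L]$ is free in (7), parts (a) and (b) follow.

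For (c), we have $S(n)=\ln n+O(1)$. Take $n=\lfloor B/\ln^2B\rfloor$ and $W=\lfloor B/8\rfloor$. For large $B$ the gaps are at most $B$, and $\varepsilon^2=O(1/\ln B)$. Theorem 2 therefore gives an unstable gain $a=(4+o(1))/\ln B$. By (7),
$$L\eta_{\rm c}(\theta,B)\le1-(1-a)^{1/\theta}\le-\theta^{-1}\ln(1-a).\qquad∎$$

The two bounds in (b) differ by a factor $1+O(S^{-2})$ as $S\to\infty$. For $S=0$ there is no mixing, and (a) recovers the classical value $2/L$. The choice $\psi(\delta)=2^{-\delta}$ gives $4/(3L)$, and $\psi(\delta)=(1+\delta)^{-2}$ gives $24/((6+\pi^2)L)$.

**Remark 1. (Comparison with constant weights)** Take $\theta=1$ and $\eta L=24/n$. With constant $\psi$, Theorem 3 amplifies a perturbation by $2^n$ using gaps polynomial in $n$. With harmonic $\psi$, we have $S(B)\le\ln(B+1)$. Theorem 1 then rules out any mean-square amplification, on any graph, as long as $B+1\le e^{n/6-2}$.

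**Remark 2. (Unlimited local training)** Consider convex quadratic losses with exact gradients, $\theta_i=\theta$, and $\eta L\le1$. The difference of two runs has $\boldsymbol u_t=\mathbf H\boldsymbol s_{t-1}^{(d)}$, where
$$\mathbf H=\sum_i\hat m_i\big(\mathbf I-(\mathbf I-\eta\mathbf H_i)^\theta\big)$$
and $\mathbf H_i$ is the Hessian of client $i$. Thus $0\preceq\mathbf H\preceq(1-(1-\eta L)^\theta)\mathbf I$. By (5) and Theorems 2–3, this class is stable if and only if
$$1-(1-\eta L)^\theta\le\frac4{2+S}.$$
In particular, it tolerates arbitrarily many local steps exactly when $S\le2$.

**Remark 3. (A local counter suffices)** One may replace $\delta^{(j)}$ by the number of activations of neighbors of $j$ since $j$ was last active. Lemma 2 needs only that the counter advances whenever a neighbor mixes with $j$. Theorems 1 and 4 therefore hold unchanged, and no global iteration counter is required.

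## IV. Convergence with Data and Device Heterogeneity

### A. Convergence Analysis

Let $F_i$ be the expected loss of client $i$.

**Assumption 2.** The schedule is deterministic, and the batches are independent and give unbiased gradients. There is a point $\boldsymbol w^*$ at which the gradient variances are at most $\sigma^2$ and one of the following holds:

- (A) $\boldsymbol w^*$ minimizes every $F_i$.
- (B) The deadlines are fixed, and $\boldsymbol w^*$ minimizes $\sum_d(\bar\theta_d/T_d)\sum_{i\in\mathcal C_d}\hat m_iF_i$.

In (B), each cluster is weighted by its rate of local work, rather than by its share of the data as in [1]. Such reweighting is a known effect of unequal speeds [14], [15].

Define
$$\kappa=\max_i\|\nabla F_i(\boldsymbol w^*)\|,\qquad \bar\sigma^2=\sigma^2\max_d\sum_{i\in\mathcal C_d}\frac{\bar\theta_d\hat m_i^2}{\theta_i},\qquad N=\sum_{t\le T}\bar\theta_{d_t}.$$
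We measure the error of a local iterate by the Bregman divergence
$$\mathcal E_{t,l}^{(i)}=F_i(\boldsymbol w_{t,l}^{(i)})-F_i(\boldsymbol w^*)-\langle\nabla F_i(\boldsymbol w^*),\boldsymbol w_{t,l}^{(i)}-\boldsymbol w^*\rangle.$$
In case (A) this is the excess loss. For strongly convex $F_i$, it controls the squared distance to $\boldsymbol w^*$.

The network enters through $\phi_{s,k}=(\mathbf P_k\cdots\mathbf P_s)_{d_k,d_s}-1/D$ and the quantities
$$Z_p=\max_{k\le T}\sum_{s\le k}|\phi_{s,k}|^p,\qquad \Phi=\theta_{\max}^2\kappa^2(Z_1+2)^2+\theta_{\max}\big((Z_2+2)\bar\sigma^2+2\sigma^2\big).$$

**Theorem 4.** *Let Assumptions 1 and 2 hold, and suppose that $\beta:=1-\eta L\Lambda/2>0$. Then*
$$\frac1N\sum_{t\le T}\bar\theta_{d_t}\,\mathbb E\,\mathsf A_t[\mathcal E]\le\frac{D\|\boldsymbol w_0-\boldsymbol w^*\|^2}{\beta\eta N}+\frac{\eta\bar\sigma^2}{\beta D}+\frac{\eta^2L\Phi}{\beta^2}.$$

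*Proof.* Consider an auxiliary run of (1)–(3), started at $0$ and driven by the gradients $\boldsymbol g^*=\nabla f(\xi;\boldsymbol w^*)$ of the same batches. Denote its local iterates by $\tilde{\boldsymbol w}$ and its updates by $\boldsymbol u_t^*$.

The vectors $\boldsymbol n_t=\boldsymbol u_t^*-\mathbb E\boldsymbol u_t^*$ are independent and centered, with $\mathbb E\|\boldsymbol n_t\|^2\le\eta^2\bar\theta_{d_t}\bar\sigma^2$. Put
$$\boldsymbol c_t=\boldsymbol w^*+\frac1D\sum_{s\le t}\boldsymbol n_s,\qquad \boldsymbol r_{t,l}^{(i)}=\tilde{\boldsymbol w}_{t,l}^{(i)}+\boldsymbol c_t-\boldsymbol w^*.$$

Let $V_t$ be the potential of the true run minus the auxiliary run. This difference is driven by $\boldsymbol\gamma=\boldsymbol g-\boldsymbol g^*$. Since $\boldsymbol n_t$ is independent of the earlier iterations,
$$\mathbb EV_{t-1}(\boldsymbol c_t)=\mathbb EV_{t-1}(\boldsymbol c_{t-1})+\mathbb E\|\boldsymbol n_t\|^2/D.$$

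Apply (6) pathwise with $\boldsymbol c=\boldsymbol c_t$, and let $q=\langle\boldsymbol\gamma,\boldsymbol w-\boldsymbol w^*\rangle$. By (4), the bracket in (6) satisfies
$$2q-2\langle\boldsymbol\gamma,\boldsymbol r\rangle-\eta\Lambda\|\boldsymbol\gamma\|^2\ge2\beta q-2\sqrt{Lq}\,\|\boldsymbol r\|\ge\beta q-\frac L\beta\|\boldsymbol r\|^2.$$
Unbiasedness and convexity give $\mathbb Eq\ge\mathbb E\mathcal E$. Summing over $t$ yields
$$\beta\eta\sum_t\bar\theta_{d_t}\mathbb E\,\mathsf A_t[\mathcal E]\le D\|\boldsymbol w_0-\boldsymbol w^*\|^2+\frac{\eta^2\bar\sigma^2N}D+\frac{\eta L}\beta\sum_t\bar\theta_{d_t}\mathbb E\,\mathsf A_t[\|\boldsymbol r\|^2].$$
It remains to bound the last sum by $N\eta^2\Phi$.

Let $k$ be the previous activation of $d_t$, or $0$ if there is none. Unrolling the auxiliary run gives
$$\boldsymbol r_{t,l}^{(i)}=-\sum_{s\le k}\phi_{s,k}\boldsymbol u_s^*-\frac1D\sum_{s\le k}\mathbb E\boldsymbol u_s^*-\eta\sum_{l'<l}\boldsymbol g_{t,l'}^{*(i)}+\frac1D\sum_{k<s\le t}\boldsymbol n_s.$$

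In case (A), the second term is zero. In case (B), the number of activations of $d$ by wall-clock time $\tau$ differs from $\tau/T_d$ by at most one. The optimality of $\boldsymbol w^*$ then bounds the norm of the second term by $\eta\theta_{\max}\kappa$. In both cases,
$$\|\mathbb E\boldsymbol r\|\le\eta\theta_{\max}\kappa(Z_1+2).$$

The first term is independent of the last two, so
$$\mathbb E\|\boldsymbol r-\mathbb E\boldsymbol r\|^2\le\eta^2\theta_{\max}(Z_2\bar\sigma^2+2\sigma^2)+\frac2{D^2}\sum_{k<s\le t}\mathbb E\|\boldsymbol n_s\|^2.$$
Each $s$ lies in at most one interval $(k,t]$ per server. After weighting by $\bar\theta_{d_t}$ and summing over $t$, the final term thus contributes at most $2\eta^2\theta_{\max}\bar\sigma^2N/D$. Together these bounds give $N\eta^2\Phi$. ∎

### B. Discussions

**Remark 4. (Convergence rate)** Take IID data and $\theta_i=1$, and let $R_0=\|\boldsymbol w_0-\boldsymbol w^*\|$. Tuning $\eta\le1/(L\Lambda)$ and applying Jensen's inequality bounds the expected excess loss of the averaged iterate by
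$$O\bigg(\frac{LR_0^2D\,(1+S(\delta_{\max}))}{T}+\frac{\bar\sigma R_0}{\sqrt T}+\Big(\frac{DR_0^2\sigma\sqrt{L(1+Z_2)}}{T}\Big)^{2/3}\bigg).$$
Under the mixing assumption of [5], a geometric sum gives $Z_2=O(1/\bar\rho)$. The last two terms then match those of [5, Thm. 3], while the first no longer contains $\bar\rho$. That theorem is broader in other respects, since it allows general mixing matrices and does not require convex smooth batch losses.

**Remark 5. (Cost of discounting)** A rapidly decaying $\psi$ can slow consensus and so enlarge $Z_1$ and $Z_2$. In Theorem 4, this cost appears only in the term of order $\eta^2$, and it vanishes when $\sigma=\kappa=0$. The critical rate is also a worst case over networks, so a particular network may tolerate more.

## V. Conclusions

For convex losses, the worst-case stability of asynchronous SD-FEEL is governed by the sum of the staleness function. Summable weights admit one learning rate for all networks and schedules. Harmonic weights lose a logarithm of the largest gap, and constant weights admit no universal rate. We have not determined the exact constant for several local steps on non-quadratic losses, the critical rate of a prescribed graph, or the behavior on non-convex losses.

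## Appendix

### A. A Criterion for Divergence

**Lemma 3.** *Let $\mathbf M=-\boldsymbol\Pi\mathbf P_r\cdots\mathbf P_1$, where $0\preceq\mathbf P_k\preceq\mathbf I$, $\mathbf P_k\mathbf 1=\mathbf 1$, and $\boldsymbol\Pi$ is a permutation matrix with $\boldsymbol\Pi^m=\mathbf I$ for an odd $m$. Then $\mathbf I-\mathbf M$ is invertible, and $\|(\mathbf I-\mathbf M)^{-1}\|\le\Gamma:=2rm^2$.*

*Let $\mathbf e$ be a coordinate vector and $\|\mathbf f\|\le1$. For $z\in[0,1]$, put*
$$\boldsymbol\ell_z^{\mathrm T}=\mathbf e^{\mathrm T}(\mathbf I-z\mathbf M)^{-1},\qquad h(z)=z\,\boldsymbol\ell_z^{\mathrm T}\mathbf f,\qquad R=h(1).$$
*If $aR>1$, there is $z\in(0,1)$ with $ah(z)=1$, and*
$$\boldsymbol\ell_z^{\mathrm T}(\mathbf M+a\mathbf f\mathbf e^{\mathrm T})=\frac1z\boldsymbol\ell_z^{\mathrm T},\qquad \boldsymbol\ell_z^{\mathrm T}\mathbf 1=\frac1{1+z},\qquad\|\boldsymbol\ell_z\|\le\frac1{1-z}. \tag{8}$$
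*If moreover $R\ge1$ and $aR\ge2$, one can take $z\le1-1/(8\Gamma^2)$.*

*Proof.* Let $\|\mathbf v\|=1$, $\epsilon=\|(\mathbf I-\mathbf M)\mathbf v\|$, and $\mathbf v'=\mathbf P_r\cdots\mathbf P_1\mathbf v$. Then $1\ge\|\mathbf v'\|\ge1-\epsilon$, so $1-\|\mathbf v'\|^2\le2\epsilon$.

Each factor satisfies $\|\mathbf P_k\mathbf y-\mathbf y\|^2\le\|\mathbf y\|^2-\|\mathbf P_k\mathbf y\|^2$. Hence $\|\mathbf v'-\mathbf v\|\le\sqrt{2r\epsilon}$, and
$$\|(\mathbf I+\boldsymbol\Pi)\mathbf v\|\le\epsilon+\sqrt{2r\epsilon}.$$
Because $m$ is odd, $\sum_{j=0}^{m-1}(-\boldsymbol\Pi)^j(\mathbf I+\boldsymbol\Pi)=2\mathbf I$. Thus $2\le m(\epsilon+\sqrt{2r\epsilon})$, which forces $\epsilon\ge1/\Gamma$.

Since $\|\mathbf M\|\le1$, the function $h$ is continuous on $[0,1]$. As $h(0)=0$, the required $z$ exists. The three claims in (8) follow from $z\boldsymbol\ell_z^{\mathrm T}\mathbf M=\boldsymbol\ell_z^{\mathrm T}-\mathbf e^{\mathrm T}$, from $\mathbf M\mathbf 1=-\mathbf 1$, and from $\|\mathbf M\|\le1$.

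Finally, let $z_1=1-1/(8\Gamma^2)$. Then $\|(\mathbf I-z_1\mathbf M)^{-1}\|\le2\Gamma$, and the resolvent identity gives
$$|\boldsymbol\ell_{z_1}^{\mathrm T}\mathbf f-R|\le2\Gamma^2(1-z_1)=\tfrac14.$$
For $R\ge1$, this implies $h(z_1)\ge\frac78\cdot\frac34R>R/2$. Hence $ah(z_1)>1$ when $aR\ge2$. ∎

### B. Proof of Theorem 2

*1) Network and schedule.* Server $0$, the *center*, is adjacent to $m=2n-1$ *leaves* and to one *gate*. The gate has $2W$ further neighbors, the *outer servers*.

- The center is active at times $1,2,\dots$.
- The leaves are active in round-robin order at times $(q-\frac12)/n$, $q\ge1$. Each has period $m/n$.
- The gate and the outer servers have period $1$. In every unit interval, the last leaf is followed by $W$ outer servers, then the gate, then the other $W$ outer servers.

Each unit of time contains $n+2W+2$ iterations, and every period is below $2$. This gives the stated bound on the gaps.

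When the gate or the center is active, each edge at the center has weight at most $\psi(W)$. The $j$-th leaf after an activation of the center mixes with weight $\psi(j)/(1+\psi(j))$.

*2) The period map.* Let $\mathbf v_k$ be $(-1)^k$ times the vector of server models just after time $k$, with the leaves listed in the order of their next activations. From time $1$ onward, the same matrices occur in every period under this labeling.

Let $\mathbf Q$ be the product of the mixing matrices between two activations of the center, and let $\mathbf P$ be the center's matrix. Let $\boldsymbol\Pi$ move the first $n$ leaves to the end of the list, and let $\mathbf e$ select the center. For $k\ge1$,
$$\mathbf v_{k+1}=-\boldsymbol\Pi\mathbf P\big(\mathbf Q\mathbf v_k-a\,\mathbf e\mathbf e^{\mathrm T}\mathbf v_k\big)=(\mathbf M+a\mathbf f\mathbf e^{\mathrm T})\mathbf v_k, \tag{9}$$
where $\mathbf M=-\boldsymbol\Pi\mathbf P\mathbf Q$ and $\mathbf f=\boldsymbol\Pi\mathbf P\mathbf e$.

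Lemma 3 applies. To estimate $R$, consider $\mathbf v=2(\mathbf I-\mathbf M)^{-1}\mathbf f$, which satisfies
$$\mathbf v=-\boldsymbol\Pi\mathbf P(\mathbf Q\mathbf v-2\mathbf e),\qquad \mathbf e^{\mathrm T}\mathbf v=2R. \tag{10}$$

*3) An exact orbit.* We first solve (10) with the mixing stages of the gate and the center skipped. For $0\le j\le n$, set
$$b_j=\tfrac12S(n)-S(j),\qquad c_j=b_j+1. \tag{11}$$
Let $\mathbf b$ have the entry $c_0$ at the center, the entries $(b_1,\dots,b_n,-b_1,\dots,-b_{n-1})$ at the leaves, and zeros elsewhere.

When leaf $j$ is active, its difference from the center is $c_{j-1}-b_j=1+\psi(j)$. The exchange therefore transfers exactly $\psi(j)$. The center moves to $c_j$ and the leaf moves to $b_{j-1}$.

After $n$ exchanges and the subtraction of $2$, the center holds $c_n-2=-c_0$. Applying $-\boldsymbol\Pi$ gives the center $c_0$ and the leaves
$$(b_1,\dots,b_{n-1},-b_0,-b_1,\dots,-b_{n-1}).$$
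Since $-b_0=b_n$, the vector $\mathbf b$ is reproduced. Every entry along this orbit has modulus at most $c_0$.

*4) The skipped stages.* Follow $\mathbf v$ through the period in (10), follow $\mathbf b$ along its orbit, and let $\boldsymbol\epsilon$ be their current difference. Put $\epsilon_0=2R-c_0$. Just before $-\boldsymbol\Pi$ is applied, $\boldsymbol\epsilon$ has its initial norm, and its center entry has moved from $\epsilon_0$ to $-\epsilon_0$.

The subtraction of $2\mathbf e$ does not affect $\boldsymbol\epsilon$. An outer server neither increases $\|\boldsymbol\epsilon\|$ nor changes its center entry. If leaf $j$ changes that entry by $x_j$, then $\|\boldsymbol\epsilon\|^2$ falls by at least $2x_j^2/\psi(j)$, by Lemma 1.

Now consider one of the two skipped stages, $\nu\in\{1,2\}$. Let its matrix be $\mathbf I-\mathbf K$, and let $\mathbf b'$ be the current point of the orbit. The error becomes $\boldsymbol\epsilon'=\boldsymbol\epsilon-\mathbf K(\boldsymbol\epsilon+\mathbf b')$. Put $p_\nu=(\boldsymbol\epsilon^{\mathrm T}\mathbf K\boldsymbol\epsilon)^{1/2}$ and $q_\nu=(\mathbf b'^{\mathrm T}\mathbf K\mathbf b')^{1/2}$. From $\mathbf K^2\preceq\mathbf K$ we get
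$$\|\boldsymbol\epsilon'\|^2\le\|\boldsymbol\epsilon\|^2-p_\nu^2+q_\nu^2,\qquad\|\boldsymbol\epsilon'-\boldsymbol\epsilon\|\le p_\nu+q_\nu.$$

Only edges at the center contribute to $q_\nu$. There is one such edge in the gate's stage and there are $2n$ in the center's stage. Hence
$$E:=q_1^2+q_2^2\le(2n+1)\psi(W)(2c_0)^2\le12n\psi(W)c_0^2.$$
Since the norm returns to its initial value,
$$\sum_{j=1}^n\frac{2x_j^2}{\psi(j)}+p_1^2+p_2^2\le E.$$
The Cauchy–Schwarz inequality now gives
$$2|\epsilon_0|\le\sum_j|x_j|+p_1+p_2+q_1+q_2\le\sqrt{\big(\tfrac12S(n)+4\big)\,2E}\le2\varepsilon c_0.$$
Therefore $R\ge(1-\varepsilon)c_0/2=(1-\varepsilon)(2+S(n))/4$. Thus $aR>1$ for the gains in the theorem.

*5) The initial condition.* All models equal $w_0$ before time $1$. Hence $\mathbf v_1=w_0(a\mathbf f'-\mathbf 1)$, where $\mathbf f'=\boldsymbol\Pi\mathbf P'\mathbf e$ and $\mathbf P'$ is the center's first mixing matrix. For the $z$ given by Lemma 3,
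$$\boldsymbol\ell_z^{\mathrm T}\mathbf v_k=z^{1-k}w_0\bigg(\frac{\boldsymbol\ell_z^{\mathrm T}\mathbf f'}{h(z)}-\frac1{1+z}\bigg).$$
The bracket is a rational function of $z$ that does not depend on $a$. It has a pole at $0$, because $\mathbf e^{\mathrm T}\mathbf f'>0=h(0)$. It therefore has finitely many zeros, and each zero excludes at most one gain $a=1/h(z)$. For all other gains, $\|\mathbf v_k\|$ grows exponentially. ∎

### C. Proof of Theorem 3

Take a path of three servers $0,1,2$, called the *body*. Attach to server $2$ the endpoints of $m=2n-1$ disjoint paths of three servers each, called the *legs*.

*1) Averaging.* The body and one leg form a path of six servers. Repeatedly activate the three servers of the leg and then server $1$. These iterations involve only those six servers, and each cycle uses all five edges.

The diagonal entries and the active edge weights are at least $\psi_\infty/3$. The product of five cycles is therefore a doubly stochastic matrix on the six servers with all entries at least $(\psi_\infty/3)^{20}$. Hence $O(\ln(1/\epsilon))$ iterations approximate exact averaging of the six models within $\epsilon$ in operator norm.

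One period averages the body with the next $n$ legs in round-robin order, and then activates server $0$. Server $1$ was active just before, so the last mixing weight is $p=\psi(1)/(1+\psi(1))\le\frac12$.

*2) Growth under exact averaging.* Suppose first that the averages are exact. Then (9) holds from $\mathbf v_0=\mathbf 1$, where $\mathbf Q$ is a product of $n$ orthogonal projections and $\boldsymbol\Pi$ rotates the legs. Lemma 3 applies with $\Gamma=2(n+1)m^2=O(n^3)$.

Use (11) with $S(j)$ replaced by $j$. Give the legs the constant values $(b_1,\dots,b_n,-b_1,\dots,-b_{n-1})$. Give the body the values
$$\big(6(1-p)-c_n,\ \ 6p-c_n,\ \ -c_n\big),$$
whose mean is $2-c_n=c_0$.

Since $(c_{j-1}+b_j)/2=c_j=b_{j-1}$, the calculation in step 3 of Appendix B shows that this vector solves $\mathbf v=-\boldsymbol\Pi\mathbf P(\mathbf Q\mathbf v-6\mathbf e)$. Consequently,
$$6R=6(1-p)-c_n\ge2+\frac n2.$$
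So $R\ge n/12\ge1$ and $aR\ge2$. By (8),
$$\|\mathbf v_k\|\ge\frac{1-z}{2}\,z^{-k}\ge\frac1{16\Gamma^2}\exp\Big(\frac k{8\Gamma^2}\Big). \tag{12}$$

*3) Finite schedules.* The exact and approximate period maps have norm at most $1+a\le3$, and they differ by at most $n\epsilon$. After $k$ periods, the two trajectories differ by at most $kn3^k\epsilon\sqrt{6n}$.

Choose $\epsilon$ so that this difference is at most $1$. The schedule then uses $O(nk(k+\ln n))$ iterations. Since $k$ is arbitrary, (12) gives unbounded amplification. Taking $k$ to be a sufficiently large multiple of $n^7$ makes some model exceed $2^n$ in modulus within $O(n^{15})$ iterations. ∎
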